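# Cancelling Label Noise with Anti-adversaries in Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-adversaries are samples perturbed so as to lower their loss. Zhou, Yang, and Wu proposed combining them with adversaries and applying them, in particular, to samples with noisy labels. This study asks which combinations of perturbation directions and bounds, trained on noisy labels, still lead to the most robust classifier for the clean labels. For binary classification and weights that do not depend on the features, a complete answer is obtained. A combination succeeds on every distribution if and only if it satisfies one linear cancellation condition, which is the same for all dimensions, norms, and smooth strictly convex losses. The condition yields distribution-free bounds on the excess robust error. It shows that anti-adversaries are necessary whenever a wrongly labeled sample is attacked, and that the noisy samples need not be identified. Under symmetric noise, it suffices to give every anti-adversary a weight equal to the noise rate. Under one-sided noise, the only successful rule that does not identify noisy samples puts all anti-adversaries in the class whose observed labels are clean.

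## 1 Introduction

The robust error of a classifier is the probability that a bounded perturbation can make it err. Adversarial training (Madry et al. 2018) reduces this error by replacing each sample with an adversary, the point of largest loss in a ball of radius $\epsilon$. Zhou, Yang, and Wu (2023) also used the point of smallest loss, which they called the anti-adversary. Their basic objective is

$$
\mathbb E\big[\alpha_x\,\ell(f(x_{\rm adv}),y)+\beta_x\,\ell(f(x_{\text{at-adv}}),y)\big],\tag{1}
$$

where the weights and the bounds may vary across samples. For linear classifiers on two Gaussians, they showed that adversaries of noisy samples are harmful and that perturbing those samples anti-adversarially helps. Their method, CAAT, trains a second network to choose the direction for each sample.

That analysis shows how the errors move with the bounds. It leaves open whether any choice in (1) removes the effect of the noise. This study therefore asks:

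> Which combinations of directions, bounds, and weights, trained on noisy labels, recover the smallest robust error for the clean labels?

For the 0–1 loss there is a simple reason to expect cancellation: the adversarial loss with one label and the anti-adversarial loss with the other label sum to one. Convex losses such as cross-entropy satisfy no such identity. Nevertheless, this cancellation turns out to decide exactly when training with them succeeds.

The study makes three contributions.

- A necessary and sufficient condition for consistency is proved. It covers any finite set of directions and bounds, together with reweighting, discarding, relabeling, and imperfect noise detection.
- Distribution-free bounds on the excess clean robust error are derived. For the resulting rule under symmetric noise, the bound is the best possible.
- The condition is solved when the noisy samples are unknown, known exactly, or detected with errors. The first case gives a training method that uses only the noise rates.

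## 2 Related Work

### Consistency of Adversarial Training

Bartlett, Jordan, and McAuliffe (2006) obtained the optimal relation between excess loss and excess error without an adversary. With an adversary and the decision threshold fixed at zero, Meunier et al. (2022) showed that no convex loss is consistent. Frank and Niles-Weed (2023) characterized the losses that are. Frank (2024; 2025) related consistency on a given distribution to uniqueness of the robust optimum and proved distribution-dependent bounds for convex losses. These results concern clean labels, one direction, and one bound.

The sufficiency proof below uses the submodularity of the robust error and a decomposition into level sets, following Bungert, García Trillos, and Murray (2023). Its comparison step is in the spirit of Topkis (1978). Choosing a threshold on held-out data is standard and appears in robust learning in, for example, Hanneke and Shaeiri (2026).

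### Noisy Label Learning

Natarajan et al. (2013) corrected an arbitrary loss by subtracting a multiple of the loss of the opposite label. Their correction applies to the adversarial loss, but with cross-entropy its negative weight makes the loss of a sample unbounded below. The coefficients in Corollary 1 are theirs, with the negative term replaced by a positively weighted anti-adversary. For the symmetric losses of Ghosh, Manwani, and Sastry (2015), the two objectives differ by a constant. For the losses considered here they are different objectives.

Montasser et al. (2020) and Zou, Frei, and Gu (2021) studied robust halfspaces under noise. Paleka and Sanyal (2023) bounded from below the robust error of classifiers that interpolate noisy labels. Zhu et al. (2021) used adversarial training to locate and correct such labels.

## 3 Theoretical Investigation

This section states the general results and applies them to three cases. All proofs are in the appendices.

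### Notation

Fix a norm on $\mathbb R^d$, with closed balls $B(x,r)$, and a target bound $\epsilon>0$. The clean label of $x$ is $y\in\{-1,+1\}$. A classifier is the Borel set $A$ on which $+1$ is predicted. Its robust error is

$$
\mathcal R(A)=\Pr\big(y=+1,\ B(x,\epsilon)\not\subseteq A\big)+\Pr\big(y=-1,\ B(x,\epsilon)\cap A\ne\emptyset\big).
$$

For every distribution, the minimum $\mathcal R^*$ is attained by a Borel set (Frank and Niles-Weed 2023, Theorem 1). Suprema of Borel functions over balls are universally measurable (Frank and Niles-Weed 2024), so all expectations below are defined.

The loss $\phi:\mathbb R\to(0,\infty)$ is strictly convex and continuously differentiable, with $\phi(z)\to0$ as $z\to\infty$. Cross-entropy is $\phi(z)=\log(1+e^{-z})$. A *score* is a Borel function $f:\mathbb R^d\to\mathbb R$. A direction and a bound are encoded together as a signed bound $b$:

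$$
\ell_b(f;x,\tilde y)=\begin{cases}\sup_{x'\in B(x,b)}\phi(\tilde yf(x')),&b\ge0\quad\text{(adversary)},\\[2pt] \inf_{x'\in B(x,|b|)}\phi(\tilde yf(x')),&b<0\quad\text{(anti-adversary)}.\end{cases}
$$

A *scheme* is a family of weights $w_{y,\tilde y}(b)\ge0$, of which finitely many are nonzero. Here $w_{y,\tilde y}(b)$ is the expected weight with which a sample of clean class $y$ enters training with label $\tilde y$ and signed bound $b$. It includes both the noise and the learner's choices. The objective is

$$
L(f)=\mathbb E_{(x,y)}\sum_{\tilde y,b}w_{y,\tilde y}(b)\,\ell_b(f;x,\tilde y).\tag{2}
$$

Let $W_{\tilde y}=\sum_{y,b}w_{y,\tilde y}(b)$, assumed positive, and put $\bar w_{y,\tilde y}=w_{y,\tilde y}/W_{\tilde y}$. The number

$$
\kappa=\sum_b\big[\bar w_{y,y}(b)-\bar w_{y,-y}(b)\big]\le 1
$$

is the same for both values of $y$. We assume $\kappa>0$, which says that the training labels are better than chance. Define

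$$
\mathcal E(f)=L(f)-\inf L,\qquad \Delta(f)=\inf_{\tau\in\mathbb R}\mathcal R(\{f>\tau\})-\mathcal R^*,
$$

where $\inf L$ is over all scores. A scheme is *consistent* if, on every distribution, $\mathcal E(f_k)\to0$ implies $\Delta(f_k)\to0$. The threshold is left free because convex losses already fail on clean labels when it is fixed at zero. Section 4 selects it from noisy data.

### The Cancellation Condition

**Theorem 1.** *A scheme is consistent if and only if*

$$
\bar w_{y,y}(b)=\bar w_{y,-y}(-b)\qquad\text{for both }y\text{ and all }b\ne\epsilon.\tag{3}
$$

*If (3) fails, there are a finitely supported distribution and a constant $c>0$ such that every score with $\mathcal E(f)\le c$ has $\Delta(f)\ge c$.*

Under (3), each use of a wrong label is matched by a use of the correct label with the same bound and the opposite direction. What remains unmatched is adversarial training with the correct label, bound $\epsilon$, and weight $\kappa$. When (3) fails, no choice of near-minimizer or threshold repairs the failure.

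Consistency also comes with a rate. For $\theta\ge 0$, let

$$
\psi(\theta)=\sup_{\gamma\ge0}\Big[\phi(0)-\tfrac{1+\theta}2\phi(\gamma)-\tfrac{1-\theta}2\phi(-\gamma)\Big]
$$

be the transform of Bartlett, Jordan, and McAuliffe (2006). Call a scheme *balanced* if $W_+=W_-=1$ and $\sum_{\tilde y,b}w_{y,\tilde y}(b)=1$ for both $y$.

**Theorem 2.** *Assume (3). The following hold for every distribution and every score.*

*(a) For cross-entropy, $\Delta(f)\le\kappa^{-1}\sqrt{2\mathcal E(f)/\min(W_+,W_-)}$.*

*(b) For a balanced scheme and any $\phi$,*

$$
\psi\big(2\kappa\Delta(f)\big)\le\mathcal E(f).\tag{4}
$$

*For cross-entropy this gives $\Delta(f)\le\kappa^{-1}\sqrt{\mathcal E(f)/2}$.*

In the three cases below, a label of clean class $y$ is flipped with probability $\rho_y$, independently of $x$, and $\rho_++\rho_-<1$. The noise is *symmetric* if $\rho_+=\rho_-=\rho$.

### Case I: Noisy Samples Are Unknown

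A *blind* scheme gives each sample with observed label $\tilde y$ the weight $\lambda_{\tilde y}(b)$ at the signed bound $b$. Thus $w_{y,\tilde y}(b)=\Pr(\tilde y\mid y)\lambda_{\tilde y}(b)$.

**Corollary 1.** *A blind scheme is consistent if and only if, up to a positive factor for each observed label, the loss of a sample is*

$$
(1-\beta_{\tilde y})\,\ell_\epsilon(f;x,\tilde y)+\beta_{\tilde y}\,\ell_{-\epsilon}(f;x,\tilde y),\qquad \beta_{\tilde y}=\frac{\rho_{\tilde y}}{1+\rho_{\tilde y}-\rho_{-\tilde y}}.\tag{5}
$$

*Under symmetric noise, $\beta_\pm=\rho$, and (5) is balanced with $\kappa=1-2\rho$. In that case, equality in (4) occurs for every value of $\Delta$ in $[0,1/2]$.*

The two-term form of (1) is therefore forced. A reduced bound, a mixture of bounds, or an added natural loss cannot take the place of the anti-adversaries.

One-sided noise is the most unexpected case. Let $\rho_-=0<\rho_+$, so that all noisy samples carry the observed label $-1$. Then $\beta_-=0<\beta_+$. All noisy samples are attacked, and anti-adversaries are used only in the observed class $+1$, which contains no noisy sample.

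### Case II: Noisy Samples Are Known

Suppose that some noise is present and that the learner knows which labels were flipped. This is the rule analyzed by Zhou, Yang, and Wu (2023).

**Corollary 2.** *Give clean samples the signed bound $\epsilon$ and noisy samples the signed bound $b_0$, all with unit weight and their observed labels. The scheme is consistent if and only if $b_0=-\epsilon$.*

Their choice of direction is thus correct on every distribution. For consistency, however, the noisy samples must receive the same bound as the clean ones.

### Case III: Noisy Samples Are Detected with Errors

Let the noise be symmetric. A detector misses a noisy sample with probability $\mu$ and flags a clean sample with probability $\nu$, independently of $x$ and $y$. Unflagged samples are attacked with bound $\epsilon$.

**Corollary 3.** *If flagged samples become anti-adversaries with bound $\epsilon$, the scheme is consistent if and only if*

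$$
(1-\rho)\nu=\rho\mu,
$$

*that is, if and only if the flagged fraction equals $\rho$. If flagged samples are instead discarded, or relabeled and attacked, the scheme is consistent if and only if no wrong label remains.*

With anti-adversaries, the detector has to flag the right proportion of samples, and its accuracy is irrelevant to consistency. A coin with bias $\rho$ suffices.

### Summarization

If a wrong label is attacked with a bound $b>0$, condition (3) at $-b$ requires correctly labeled anti-adversaries with that bound. If no wrong label occurs, (3) leaves only ordinary adversarial training at $\epsilon$. These statements concern the average robust error. Other schemes can still be useful for fairness or natural accuracy, which CAAT also targets.

## 4 Methodology

### Objective and Threshold Selection

For symmetric noise of known rate $\rho$, Corollary 1 gives a two-step method.

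1. Train $f$ with cross-entropy on the loss $(1-\rho)\ell_\epsilon+\rho\,\ell_{-\epsilon}$.
2. Take $n$ fresh noisy samples. For each threshold $\tau$, charge a sample $1-\rho$ if $\{f>\tau\}$ disagrees with its observed label somewhere on its $\epsilon$-ball. Charge a further $\rho$ if it disagrees everywhere on that ball. Let $\hat\tau$ minimize the total charge.

**Corollary 4.** *With probability at least $1-\delta$,*

$$
\mathcal R(\{f>\hat\tau\})-\mathcal R^*\le\frac{\sqrt{\mathcal E(f)/2}+\sqrt{8\log(8/\delta)/n}}{1-2\rho}.
$$

Neither step uses a clean label or a weighting network. The term $\mathcal E(f)$ contains the approximation, estimation, and optimization errors of the first step.

### An Example

Omitting the anti-adversaries can be costly. Let $x$ be uniform on $[-1,1]$, let $y=\operatorname{sign}(x)$, and take $\rho=0.4$ and $\epsilon=1/6$. On the two halves of the interval, the observed classes have densities $(0.4,0.6)$ and $(0.6,0.4)$. Their quantile functions differ by at most $1/3=2\epsilon$.

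Pair points of equal quantile. Both members of a pair can be moved to its midpoint $p$, so their adversarial losses sum to at least $\phi(f(p))+\phi(-f(p))\ge2\phi(0)$. Hence $f\equiv0$ minimizes the ordinary adversarial objective, and its robust error is $1/2$ at every threshold. The method above approaches $\mathcal R^*\le\mathcal R((0,\infty))=1/6$ as $\mathcal E(f)\to0$ and $n\to\infty$.

## 5 Conclusions

A combination of adversaries and anti-adversaries recovers the clean robust optimum on all distributions exactly when it satisfies the cancellation condition (3). The condition shows why anti-adversaries are needed under label noise, fixes their weights and bounds, and removes the need to locate the noisy samples.

The analysis assumes two classes, exact inner optimization, and weights that depend on neither the features nor the current model. It does not cover the learned weighting network, the TRADES-type regularizer, or the fairness constraints of CAAT. No experiments were run.

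## Appendix A: Sufficiency in Theorem 1 and Proof of Theorem 2

### Level sets

Let $S\subset\mathbb R$ be a finite symmetric set containing $0$, $\pm\epsilon$, and all signed bounds in use. Define the *profile* of $f$ at $x$ by

$$
z_f(x,r)=\sup_{B(x,r)}f\quad(r\ge0),\qquad z_f(x,r)=\inf_{B(x,|r|)}f\quad(r<0).
$$

It is nondecreasing in $r$. Since $\phi$ is decreasing,

$$
L(f)=\mathbb E\sum_{r\in S}\big[w_{y,+}(-r)\,\phi(z_f(x,r))+w_{y,-}(r)\,\phi(-z_f(x,r))\big].\tag{6}
$$

Write $\chi_A$ for the profile of the indicator of $A$, and set

$$
N(A)=\mathbb E\sum_r\bar w_{y,+}(-r)\,(1-\chi_A(x,r)),\qquad P(A)=\mathbb E\sum_r\bar w_{y,-}(r)\,\chi_A(x,r).
$$

Both lie in $[0,1]$. Enlarging $A$ can only decrease $N$ and increase $P$.

Let $u(\tau)=W_+|\phi'(\tau)|$ and $v(\tau)=W_-|\phi'(-\tau)|$. The function $u$ decreases strictly to zero, and $v$ increases strictly from zero. They therefore cross at a unique point $\tau_0$.

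Put $A_\tau=\{f>\tau\}$. Then $\chi_{A_\tau}(x,r)=\mathbf 1[\tau<z_f(x,r)]$, except possibly at $\tau=z_f(x,r)$. Since $\phi(z)=\int_z^\infty|\phi'|$, Tonelli's theorem gives

$$
L(f)=\int_{\mathbb R}K_\tau(A_\tau)\,d\tau,\qquad K_\tau=u(\tau)N+v(\tau)P.\tag{7}
$$

Finally, let $g_y(r)=\bar w_{y,-}(r)-\bar w_{y,+}(-r)$. For every scheme, $\sum_rg_y(r)=-y\kappa$. Hence (3) is equivalent to

$$
g_+(r)=-\kappa\,\mathbf 1[r=-\epsilon],\qquad g_-(r)=\kappa\,\mathbf 1[r=\epsilon].\tag{8}
$$

### Comparison with a robust optimum

Assume (8). Then

$$
N(A)+P(A)=N(\emptyset)+\mathbb E\sum_rg_y(r)\chi_A(x,r)=\kappa\mathcal R(A)+\text{const}.\tag{9}
$$

For a fixed ball, the indicators that it meets $A$ and that it meets $A^c$ are both submodular in $A$. Thus

$$
\mathcal R(A\cap A^*)+\mathcal R(A\cup A^*)\le\mathcal R(A)+\mathcal R(A^*).
$$

Take $A^*$ to minimize $\mathcal R$. Then $\mathcal R(A\cap A^*)\le\mathcal R(A)$ and $\mathcal R(A\cup A^*)\le\mathcal R(A)$.

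For $\tau\ge\tau_0$, write $K_\tau=u(N+P)+(v-u)P$. For $\tau\le\tau_0$, write $K_\tau=v(N+P)+(u-v)N$. The coefficients are nonnegative, so (9) and monotonicity give

$$
K_\tau(A\cap A^*)\le K_\tau(A)\quad(\tau\ge\tau_0),\qquad K_\tau(A\cup A^*)\le K_\tau(A)\quad(\tau\le\tau_0).\tag{10}
$$

This step needs submodularity only at the single level $\tau_0$.

Let $L(f)<\infty$ and $\tau_1\le\tau_0\le\tau_2$. Define $\hat f=\max(f,\tau_2)$ on $A^*$ and $\hat f=\min(f,\tau_1)$ elsewhere. Its level set is $A_\tau\cup A^*$ for $\tau<\tau_1$, is $A^*$ for $\tau_1\le\tau<\tau_2$, and is $A_\tau\cap A^*$ for $\tau\ge\tau_2$. Put $M=P-N$ and $\Delta=\Delta(f)$. By (7), (9), and (10),

$$
\mathcal E(f)\ge L(f)-L(\hat f)\ge\int_{\tau_1}^{\tau_2}\Big\{\frac{u+v}2\,\kappa\Delta+\frac{v-u}2\big[M(A_\tau)-M(A^*)\big]\Big\}\,d\tau.\tag{11}
$$

### The bounds

The function $t=v/(u+v)$ increases continuously from $0$ to $1$ and equals $1/2$ at $\tau_0$. Take $[\tau_1,\tau_2]$ to be the interval on which $|2t-1|\le\kappa\Delta/2$. Since $|M|\le1$,

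$$
\mathcal E(f)\ge\int_{\mathbb R}(u+v)\big(\kappa\Delta/2-|2t-1|\big)_+\,d\tau.
$$

The right side is increasing in $\Delta$ and positive for $\Delta>0$. This proves consistency.

For cross-entropy, $u+v\ge\min(W_+,W_-)$ and $d\tau=dt/(t(1-t))\ge4\,dt$. The integral is then at least $\min(W_+,W_-)\kappa^2\Delta^2/2$, which proves (a).

For a balanced scheme, $\tau_0=0$ and $u(-\tau)=v(\tau)$. Moreover, $M$ ranges in an interval of length $P(\mathbb R^d)+N(\emptyset)=1$. Take $[\tau_1,\tau_2]=[-\gamma,\gamma]$ in (11) and pair $\tau$ with $-\tau$. The terms in $M(A^*)$ cancel, leaving

$$
\mathcal E(f)\ge\int_0^\gamma\Big[(u+v)\kappa\Delta-\frac{v-u}2\Big]d\tau=\phi(0)-\big(\tfrac12+\kappa\Delta\big)\phi(\gamma)-\big(\tfrac12-\kappa\Delta\big)\phi(-\gamma).
$$

The supremum over $\gamma$ gives (4). For cross-entropy, $\psi(\theta)=\sup_{\gamma\ge0}[\theta\gamma/2-\log\cosh(\gamma/2)]\ge\theta^2/2$. This proves (b). ∎

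## Appendix B: Necessity in Theorem 1

Assume that no distribution and constant as in the last sentence of Theorem 1 exist. On a finitely supported distribution, $\mathcal R$ takes finitely many values. Therefore:

> **(H)** For every finitely supported distribution and every $\xi>0$, some score with $\mathcal E(f)\le\xi$ has a level set that minimizes $\mathcal R$.

We derive (8) from (H). Three lemmas turn (H) into inequalities for partial sums of $g_\pm$, and four test distributions then determine those sums.

By scaling, (H) applies to finite measures of any total mass. The score may be taken bounded: clipping at a large height preserves the level set and changes the finite sum (6) arbitrarily little. For the same reason, $\inf L$ may be taken over bounded scores.

### Preliminaries

Let $\bar r=\max S$, and call $s\in\mathbb R\setminus S$ a *cut*. An *atom* of mass $m$ and type $\eta$ at $x$ has mass $m\eta$ on $(x,+1)$ and mass $m(1-\eta)$ on $(x,-1)$. By (6), it contributes $m\sum_rC_{\eta,r}(z_f(x,r))$ to $L$, where each $C_{\eta,r}$ is convex and continuously differentiable. For a cut $s$, define

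$$
H_\eta(s)=-\sum_{r<s}\big[\eta g_+(r)+(1-\eta)g_-(r)\big].
$$

Then

$$
\sum_{r<s}C'_{\eta,r}(\tau_0)=-u(\tau_0)H_\eta(s).\tag{12}
$$

The function $H_\eta$ equals $0$ below $-\bar r$ and $(2\eta-1)\kappa$ above $\bar r$. The goal (8) is equivalent to

$$
H_1(s)=\kappa\,\mathbf 1[s>-\epsilon],\qquad H_0(s)=-\kappa\,\mathbf 1[s>\epsilon].\tag{13}
$$

**Shift inequality.** Let $f_k$ be bounded scores with $\mathcal E(f_k)\to0$ for atoms $(x_i,m_i,\eta_i)$. Fix cuts $s_i$ and $h>0$. Consider the entries $z_{f_k}(x_i,r)$ with $r<s_i$. Suppose that they are at least $t_k$, and that lowering exactly these entries by $h$ gives the profiles of another score. By convexity, $C(z)-C(z-h)\ge hC'(t_k-h)$ for $z\ge t_k$. The loss cannot decrease by more than $\mathcal E(f_k)$, so

$$
\limsup_k\sum_im_i\sum_{r<s_i}C'_{\eta_i,r}(t_k-h)\le0.\tag{14}
$$

Likewise, if these entries are at most $t_k$ and can be raised by $h$, then

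$$
\liminf_k\sum_im_i\sum_{r<s_i}C'_{\eta_i,r}(t_k+h)\ge0.\tag{15}
$$

A *probe* is a labeled point $(q,y)$. A classifier *respects* it if it predicts $y$ on all of $B(q,\epsilon)$.

**Lemma 1.** *Let $D$ be finitely supported, and let $F$ be a finite set of probes, all respected by one minimizer of $\mathcal R_D$. There are bounded scores $f_k$ with $\mathcal E_D(f_k)\to0$ and numbers $\tau_k\to\tau_0$ such that $y(f_k-\tau_k)\ge0$ on $B(q,\epsilon)$ for every $(q,y)\in F$.*

*Proof.* Give each probe mass $1/k$ and apply (H) to $D+F/k$ with $\xi=1/k$. This gives $f_k$ and a threshold $\tau_k$. The minimal robust error of $D+F/k$ equals that of $D$, so every minimizer respects all probes. For every bounded score $f$,

$$
L_D(f_k)\le L_D(f)+L_F(f)/k+1/k.
$$

Thus $\mathcal E_D(f_k)\to0$.

To obtain $\tau_k\to\tau_0$, run this construction after adding two atoms of type $1/2$, far from each other and from $D$ and $F$. Cover the $\bar r$-ball of the first by the balls of finitely many positive probes, and that of the second by the balls of negative probes. The hypothesis still holds, because either constant label is optimal near an atom of type $1/2$.

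The three parts of the loss depend on $f$ through disjoint regions, so $(f_k)$ is minimizing for each part. At the first new atom, all profile entries are at least $\tau_k$, and the score $f_k-h$ lowers them all. Since $\sum_rC'_{1/2,r}=(v-u)/2$, inequality (14) gives $\limsup\tau_k\le\tau_0+h$. At the second atom, (15) gives $\liminf\tau_k\ge\tau_0-h$. Let $h\to0$. ∎

From here on, (H) is used only through Lemma 1. That lemma is invariant under exchanging the labels and negating the scores. This *mirror* operation replaces $H_\eta(s)$ by $H_{1-\eta}(-s)+(2\eta-1)\kappa$. Every conclusion below therefore also holds in mirrored form.

**Lemma 2.** *Take two atoms at distance $a>0$, where the second may have mass zero. Suppose that the constant classifier $+1$ minimizes $\mathcal R$. Then, for all cuts with $|s_1-s_2|\le a$,*

$$
m_1H_{\eta_1}(s_1)+m_2H_{\eta_2}(s_2)\ge0.
$$

*Proof.* We first show that nondecreasing vectors $z_1,z_2\in\mathbb R^S$ are the profiles of a score at $x_1,x_2$ if and only if

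$$
z_i(r)\le z_j(r')\qquad\text{whenever }i\ne j\text{ and }r+a\le r'.\tag{16}
$$

The condition is necessary. If $r\ge0$ or $r'\le0$, one of the two balls contains the other. If $r<0<r'$, the balls intersect.

For sufficiency, associate the interval $[z_i(-r),z_i(r)]$ with the ball $B(x_i,r)$, for each $r\in S$ with $r\ge0$. By monotonicity and (16), the intervals of intersecting balls intersect. At each point covered by a ball, let $f$ be the largest left endpoint among the intervals of the balls containing it. Set $f=0$ elsewhere. On each ball, $f$ then lies in the associated interval.

It remains to attain the endpoints. For each $i$ and $r\in S$, choose a point on the ray from $x_i$ directed away from the other atom $x_j$. Its distance from $x_i$ is $r$ if $r\ge0$ and $|r|-\xi$ if $r<0$. For small $\xi>0$ these points are distinct. For $r'\in S$, such a point lies in $B(x_i,r')$ exactly when $r'\ge|r|$, and in $B(x_j,r')$ exactly when $r'\ge|r|+a$. Redefine $f$ to be $z_i(r)$ there. By monotonicity and (16), this value lies in the interval of every ball containing the point. The profiles are now $z_1$ and $z_2$.

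Apply Lemma 1 with positive probes covering both $\bar r$-balls. All profile entries of $f_k$ are then at least $\tau_k$. Lowering the entries with $r<s_i$ by $h$ preserves monotonicity. It also preserves (16), because $r+a\le r'<s_j$ implies $r<s_i$. Hence (14) applies with $t_k=\tau_k$. Let $h\to0$ and use (12). ∎

**Lemma 3.** *Take finitely many atoms, and suppose that a minimizer of $\mathcal R$ respects the probe $(q,-1)$. There are a Borel set $A$ disjoint from $B(q,\epsilon)$ and cuts $s_i$ such that*

$$
\chi_A(x_i,r)=\mathbf 1[r>s_i]\quad(r\in S),\qquad \sum_im_iH_{\eta_i}(s_i)\le0.
$$

*Proof.* Apply Lemma 1 and pass to a subsequence on which every profile entry converges in $[-\infty,\infty]$. Choose $s_i$ so that the limit of $z_{f_k}(x_i,r)$ is at most $\tau_0$ exactly when $r<s_i$. These entries are bounded above by a sequence $t_k\to\tau_0$. Choose $\gamma>0$ so that all other limits exceed $\tau_0+2\gamma$.

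For $0<h<\gamma$, the map

$$
z\mapsto\max\{z,\min(z+h,\tau_0+2\gamma)\}
$$

is continuous and nondecreasing, so it commutes with taking profiles. For large $k$, composing $f_k$ with it raises the entries with $r<s_i$ by $h$ and fixes the others. Inequality (15), the limit $h\to0$, and (12) give the required inequality. The set $A=\{f_k>\tau_0+\gamma\}$ has the other properties for large $k$. ∎

For a nonempty proper subset $A$ of $\mathbb R^d$, the signed distance

$$
\sigma_A(x)=\operatorname{dist}(x,A)-\operatorname{dist}(x,A^c)
$$

is 1-Lipschitz. For two points on opposite sides, this holds because the segment joining them meets the boundary of $A$. We have $\chi_A(x,r)=1$ for $r>\sigma_A(x)$ and $\chi_A(x,r)=0$ for $r<\sigma_A(x)$. Consequently, in Lemma 3,

$$
\text{no element of }S\text{ lies strictly between }s_i\text{ and }\sigma_A(x_i).\tag{17}
$$

### Determination of the weights

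Fix a unit vector $e$.

**Step 1: one atom.** For a single atom of type $\eta\ge1/2$, the constant $+1$ is optimal. Lemma 2 and its mirror give

$$
H_\eta\ge\min\{0,(2\eta-1)\kappa\}\qquad\text{for all }\eta\in[0,1].
$$

For $\eta\ne1/2$, let $Z_\eta$ be the set of cuts at which equality holds. It is a union of components of $\mathbb R\setminus S$.

**Step 2: two conflicting atoms.** Let $\eta>1/2>\eta'$, let $s\in Z_\eta$, and let $s'$ be a cut with $|s-s'|<2\epsilon$. Place atoms of types $\eta$ and $\eta'$, with masses $1/(2\eta-1)$ and $1$, at a distance in $(|s-s'|,2\epsilon)$.

The constant $+1$ is optimal. Indeed, failing to predict $+1$ on the whole first ball costs at least one more unit there and saves at most one unit at the second atom. Predicting $+1$ on that ball forces an error on the negative mass of the second atom. Lemma 2 therefore gives

$$
H_{\eta'}(s')\ge0.\tag{18}
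$$

Since $H_{\eta'}<0$ on $Z_{\eta'}$, it follows that

$$
\operatorname{dist}(Z_\eta,Z_{\eta'})\ge2\epsilon.\tag{19}
$$

**Step 3: a dense cluster.** Let $\eta>1/2$, and let $\xi>0$ be less than a third of the smallest gap in $S$. Put $Q=B(0,\bar r+1)$. Place unit atoms of type $\eta$ on a finite $\xi$-net in $Q$ that contains $0$ and $x_0=(\bar r+1)e$. The classifier $B(0,\bar r+1+\epsilon)$ is optimal and respects the negative probe at $q=x_0+(2\epsilon+\xi)e$.

Take $A$ and the cuts from Lemma 3. By Step 1, every $s_i$ lies in $Z_\eta\subseteq(-\infty,\bar r)$. Thus $A$ is nonempty, and (17) gives $\sigma_A(x_i)\in\overline{Z_\eta}$.

The components of $\overline{Z_\eta}$ have their finite endpoints in $S$ and are more than $3\xi$ apart. The interval $\sigma_A(Q)$ lies within $\xi$ of their union. It therefore lies within $\xi$ of one component $I$, and $I$ contains every $\sigma_A(x_i)$. There are two cases.

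- If $\sigma_A(0)\ge-\bar r$, then $|\sigma_A(0)|\le\bar r$, so $Q$ meets both $A$ and $A^c$. Hence $\sigma_A$ vanishes somewhere on $Q$. As $0\in S$, this forces $0\in I$.
- If $\sigma_A(0)<-\bar r$, then $I$ is unbounded below. It contains $\sigma_A(x_0)\ge\sigma_A(q)-2\epsilon-\xi\ge-\epsilon-\xi$. As $-\epsilon\in S$, this forces $I\supseteq(-\infty,-\epsilon]$.

By the mirror argument, for $\eta'<1/2$ the set $\overline{Z_{\eta'}}$ contains either $0$ or $[\epsilon,\infty)$. Inequality (19) excludes $0$ from both closures. Using (19) once more, we obtain

$$
Z_\eta=(-\infty,-\epsilon)\setminus S,\qquad Z_{\eta'}=(\epsilon,\infty)\setminus S.\tag{20}
$$

Since $H_\eta(s)$ is affine in $\eta$, it follows for all $\eta\in[0,1]$ that $H_\eta(s)=0$ when $s<-\epsilon$ and $H_\eta(s)=(2\eta-1)\kappa$ when $s>\epsilon$. This proves (13) for $|s|>\epsilon$.

**Step 4: a heavy atom and a light atom.** Let $s$ be a cut with $|s|<\epsilon$. It lies at distance less than $2\epsilon$ from $Z_1$, so (18) gives $H_0(s)\ge0$.

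For the reverse inequality, choose $\xi>0$ with $[s-\xi,s]\cap S=\emptyset$. Place an atom of type $1$ and mass $m\ge1$ at $0$, and a unit atom of type $0$ at $x_2=(\epsilon+s)e$. Their $\epsilon$-balls intersect, so the classifier $B(0,\epsilon)$ is optimal. It respects the negative probe at $q=(2\epsilon+\xi)e$. Lemma 3 gives a set $A$ and cuts with

$$
mH_1(s_1)+H_0(s_2)\le0.
$$

The function $H_1\ge0$ takes finitely many values, and $H_0\ge-\kappa$. For large $m$, we therefore have $H_1(s_1)=0$ and $H_0(s_2)\le0$.

By (20), $s_1<-\epsilon$, so $B(0,\epsilon)\subseteq A$. Now $\sigma_A(0)\le-\epsilon$ and $\sigma_A(q)\ge\epsilon$. The Lipschitz property gives $\sigma_A(x_2)\in[s-\xi,s]$. By (17), the cuts $s_2$ and $s$ lie in the same component of $\mathbb R\setminus S$. Hence $H_0(s)\le0$.

Thus $H_0(s)=0$ for $|s|<\epsilon$. The mirror statement is $H_1(s)=\kappa$ for $|s|<\epsilon$. This completes (13), and with it the proof of Theorem 1. ∎

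## Appendix C: Proofs of the Corollaries

**Corollary 1.** For a blind scheme,

$$
\kappa=\frac{1-\rho_+-\rho_-}{1-(\rho_+-\rho_-)^2}>0.
$$

Put $\bar\lambda_y=\lambda_y/W_y$. By (8), consistency is equivalent to the following equations for all $y$ and $b$:

$$
\begin{aligned}(1-\rho_y)\bar\lambda_y(b)-\rho_y\bar\lambda_{-y}(-b)&=\kappa\,\mathbf 1[b=\epsilon],\\ (1-\rho_{-y})\bar\lambda_{-y}(-b)-\rho_{-y}\bar\lambda_y(b)&=\kappa\,\mathbf 1[b=-\epsilon].\end{aligned}
$$

Eliminating $\bar\lambda_{-y}(-b)$ gives

$$
(1-\rho_+-\rho_-)\bar\lambda_y(b)=\kappa\big[(1-\rho_{-y})\mathbf 1[b=\epsilon]+\rho_y\mathbf 1[b=-\epsilon]\big].
$$

This is (5), up to a positive factor for each label.

Conversely, such factors do not affect $\bar w$, so take $\lambda_y(\epsilon)=1-\rho_{-y}$ and $\lambda_y(-\epsilon)=\rho_y$. Then $W_+=W_-$ and $w_{y,y}(-\epsilon)=\rho_y(1-\rho_y)=w_{y,-y}(\epsilon)$. Thus (3) holds.

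For equality in (4), let the noise be symmetric and fix $\Delta_0\in[0,1/2]$. Take two atoms of mass $1/2$ and types $1/2\pm\Delta_0$, more than $2\epsilon$ apart. The zero score has $\Delta(0)=\Delta_0$ and $L(0)=\phi(0)$. Since $\rho<1/2$, every score satisfies

$$
(1-\rho)\ell_\epsilon+\rho\,\ell_{-\epsilon}\ge\tfrac12\big[\phi(\tilde y\,z_f(x,\epsilon))+\phi(\tilde y\,z_f(x,-\epsilon))\big].
$$

At the two atoms, $\Pr(\tilde y=+1)=1/2\pm\kappa\Delta_0$. Averaging gives $\inf L\ge\phi(0)-\psi(2\kappa\Delta_0)$. Hence $\mathcal E(0)\le\psi(2\kappa\Delta_0)$, and (4) is an equality. ∎

**Corollary 2.** If $b_0=-\epsilon$, both sides of (3) vanish. Otherwise, choose $y$ with $\rho_y>0$. At $b=-b_0$, the left side of (3) is zero and the right side is positive. ∎

**Corollary 3.** In the first scheme, $W_+=W_-=1$. The only nontrivial instance of (3) is $b=-\epsilon$, where it reads $(1-\rho)\nu=\rho\mu$. The flagged fraction is $\rho(1-\mu)+(1-\rho)\nu$, which equals $\rho$ exactly under this condition. The other schemes use only $b=\epsilon$, so (3) reads $w_{y,-y}(\epsilon)=0$. ∎

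**Corollary 4.** The expected charge at threshold $\tau$ is $N(A_\tau)+P(A_\tau)$. By (9), it equals $(1-2\rho)\mathcal R(A_\tau)$ plus a constant.

Split the charge by observed label. It is a combination of four indicators with coefficients summing to $2$, and each indicator ranges over a nested family of events as $\tau$ varies. For one nested family, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds the probability of a uniform empirical deviation above $t$ by $2e^{-2nt^2}$.

Take $t=\sqrt{\log(8/\delta)/(2n)}$. With probability at least $1-\delta$, the average charge is within $2t$ of its mean for all $\tau$. Then

$$
\mathcal R(A_{\hat\tau})-\mathcal R^*\le\Delta(f)+\frac{4t}{1-2\rho}.
$$

Theorem 2(b) finishes the proof. ∎
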